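# Dynamic neural networks of optimal size for stable nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic neural network is a loop-free arrangement of neurons, each solving a first-order or second-order differential equation with constant coefficients. Such a network can be computed without training from any linear time-invariant system. In this paper, we construct these networks for all polynomial systems whose trajectories are bounded and uniformly exponentially stable, and we determine how many neurons are needed. Although the system is time-invariant, the answer depends on whether the network contains a clock. Suppose that the poles of the linearized system vary with the operating point. With the squaring activation and a clock of period at most $P$, reaching error $\varepsilon$ for all inputs of norm at most one and all times takes
$$\Theta\big(\log\log(1/\varepsilon)+P^{-1}\log(1/\varepsilon)\big)$$
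neurons. The optimal size is $\Theta(\log(1/\varepsilon))$ without a clock and $\Theta(\log\log(1/\varepsilon))$ with a slow one. The upper bounds carry over to tanh networks. Finally, we give an example in which a clock also reduces the dependence on memory length exponentially.

## 1. Introduction

When the equations of a dynamical system are known, one would like to compute a neural network from them and to know its size in advance. Datar, Datar, Dietrich, and Schilders [5] did this for Linear Time-Invariant (LTI) systems, using the Dynamic Neural Networks (DyNNs) of Meijer [17]. Their neurons form horizontal layers without feedback loops and can be solved one after another. They proposed parameter-varying, quadratic-bilinear, and more general nonlinear systems as the next targets. Three challenges stand in the way.

**Challenge 1: Universality does not determine the size of a network.** Linear filters followed by a polynomial approximate any system with fading memory [3]. Related theorems cover convolutional networks [8], deep state-space models [22], and neural oscillators [13], for which polynomial rates are known [10]. Waveform relaxation [14, 18] converges geometrically on the half-line under suitable stability assumptions, and unrolling it gives a loop-free network with $O(\log(1/\varepsilon))$ neurons. We know of no smaller general bound that holds for all times. Here we reduce it exponentially.

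**Challenge 2: Fast iterations do not directly give small causal networks.** Newton's method solves differential equations in few steps, both for functions [1] and for power series [2, 4]. Its parallel-in-time versions [7, 16] operate on a stored trajectory, so their storage grows with the horizon. Heo et al. [9] obtain errors that are doubly exponentially small in the depth of a state-space model. Their estimate concerns parameter-varying linear systems on short intervals and gives no comparable bound on the number of states. We implement Newton's method for nonlinear systems on the whole half-line, with a fixed number of neurons per step.

**Challenge 3: Optimality requires a bound on all architectures.** It is known in system identification that poles which move with the operating point indicate feedback [19]. Approximation with fixed poles is also well studied for linear systems [21]. We combine these ideas with a degree argument in the style of [12], and obtain lower bounds for nonlinear, periodically driven networks with arbitrary weights.

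Our contributions are the following.

1. We give a gradient-free algorithm that builds a DyNN with $O(\log\log(1/\varepsilon))$ neurons for any stable polynomial system (see Theorem 2.9).
2. We determine the optimal size, up to constant factors, for every accuracy and clock period and for each such system with a moving pole (see Theorem 2.14).
3. We extend the construction to tanh networks (see Corollary 2.10).
4. We show that for a system with memory length $1/\gamma$, a clock can reduce the size from at least order $1/\gamma$ to order $\log(1/\gamma)$ (see Section 3.2).

Why should a clock help to simulate a time-invariant system? The poles of a loop-free network do not depend on its input, and covering a continuum of poles by fixed ones gains only a bounded number of digits per neuron. A clock cuts time into windows. Within a window, variation of constants reduces the linearized dynamics to products and plain integrals. If the window is long, the system has almost forgotten what came before it.

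Section 2 contains the construction and the lower bounds, Section 3 gives examples, and Section 4 discusses limitations. Four technical lemmas are proved in Appendix A.

### Notation

- $|\cdot|$ is the Euclidean norm of a vector or the spectral norm of a matrix.
- A *signal* is a bounded, piecewise continuous, right-continuous function on $[0,\infty)$. We write $\|\cdot\|$ for the supremum norm and the induced operator norm.
- $\mathcal U$ is the set of $\mathbb R^d$-valued signals with $\|u\|\le1$.
- $H_\lambda w(t)=\int_0^te^{-\lambda(t-s)}w(s)\,ds$ for $\lambda>0$.
- $\Phi_A(t,s)$ is the transition matrix of $\dot z=A(t)z$, and $S_Ar(t)=\int_0^t\Phi_A(t,s)r(s)\,ds$.
- From Section 2 on, $O(\cdot)$ hides absolute constants. The letter $c$ denotes positive constants that depend only on the system and may change from line to line.

## 2. Constructing Dynamic Neural Networks for Nonlinear Systems

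We first define the networks and compute a coarse approximation of the state. We then build modules that solve linear time-varying equations and assemble them into a Newton iteration. The section ends with the matching lower bounds.

### 2.1. Dynamic Neural Network (DyNN)

We use the horizontal layer of [5], with an activation on the right-hand side as in [17]. Several horizontal layers can be listed as one. The derivative of the input is not used.

**Definition 2.1 (DyNN).** A DyNN of size $N$ is an ordered list of $N$ neurons of two kinds.

- A **damped neuron** has outputs $\xi_i$ and $\dot\xi_i$, starts from the zero state, and solves
$$m_i\ddot\xi_i+c_i\dot\xi_i+k_i\xi_i=\sigma(z_i),\qquad m_i\ge0,\quad c_i,k_i>0.\tag{2.1}$$
Here $z_i$ is an affine function of the input $u$ and the outputs of earlier neurons.
- A **clock neuron** outputs the square wave $b_T(t)=\lfloor t/T\rfloor \bmod 2$ for some $T>0$. It is the undamped neuron $\ddot\xi+(\pi/T)^2\xi=1$ followed by a sign test on $\dot\xi$.

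The network output $\hat y$ is an affine function of $u$ and all neuron outputs. The network is **quadratic** if $\sigma(z)=z^2$, and **clock-free** if it has no clock neurons. It has **period $P$** if all its clock outputs are $P$-periodic.

Let $w_1,w_2$ be affine combinations of signals already available. The two quadratic neurons $\dot\xi_\pm+\lambda\xi_\pm=(w_1\pm w_2)^2$ provide
$$H_\lambda(w_1w_2)=\tfrac14(\xi_+-\xi_-),\qquad w_1w_2=\tfrac14(\dot\xi_+-\dot\xi_-)+\tfrac\lambda4(\xi_+-\xi_-).$$
Thus a product or a filter costs two neurons, affine combinations cost none, and a product of $n\times n$ matrix signals costs $O(n^3)$.

### 2.2. Nonlinear systems and pre-processing

We consider
$$\dot x=f(x,u),\qquad x(0)=0,\qquad y=Cx,\tag{2.2}$$
where $x(t)\in\mathbb R^n$, $u\in\mathcal U$, $f$ is of class $\mathcal C^2$, $f(0,0)=0$, and $|C|\le1$.

**Definition 2.2 (Stable system).** The system is **stable** if there are $R,M,\gamma>0$ such that, for every $u\in\mathcal U$, the solution exists for all times, $\|x\|\le R$, and $J=\partial_xf(x,u)$ satisfies
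$$|\Phi_J(t,s)|\le Me^{-\gamma(t-s)},\qquad t\ge s\ge0.$$

We choose the unit of time so that $|\partial_xf|\le1$ for $|x|\le R+1$ and $|u|\le1$. Then $\gamma\le1\le M$. Let $K\ge R+1$ bound $f$ and its first two derivatives on this set, and put
$$Q=12KM^2/\gamma.$$
For polynomial $f$, let $n_f\ge n$ be a number of quadratic neurons sufficient to evaluate $f$ and $\partial_xf$.

**Definition 2.3 (Errors).** Write $e[u]=\hat y[u]-y[u]$. The **uniform error** and the **incremental error** of a DyNN are
$$E_0=\sup_{u\in\mathcal U}\|e[u]\|,\qquad E_1=\sup_{u\ne u'\in\mathcal U}\frac{\|e[u]-e[u']\|}{\|u-u'\|}.$$

For a constant input $v$, we have $\dot x(t)=\Phi_J(t,0)f(0,v)$, so $x(t)$ tends to an equilibrium $x_v$. Put
$$A_v=\partial_xf(x_v,v),\qquad B_v=\partial_uf(x_v,v),\qquad G_v(s)=C(sI-A_v)^{-1}B_v.$$
Passing to the limit in Definition 2.2 gives $|e^{tA_v}|\le Me^{-\gamma t}$.

**Definition 2.4 (Moving pole).** The system has a **moving pole** if the set of all poles of the $G_v$, $|v|<1$, contains a nonconstant continuous curve.

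This holds whenever, along some segment of values $v$, the triple $(A_v,B_v,C)$ is minimal and the spectrum of $A_v$ is not constant.

Our pre-processing step is waveform relaxation to a fixed accuracy. Call a matrix signal $A$ **admissible** if $\|A\|\le1$ and $|\Phi_A(t,s)|\le Me^{-\gamma(t-s)/2}$ for $t\ge s$. In that case $\|S_A\|\le2M/\gamma$.

**Lemma 2.5 (Coarse approximation).** *For a stable system and $\delta>0$, there are $\lambda$ and $k$, depending only on the system and $\delta$, such that the iteration*
$$z_0=0,\qquad z_{j+1}=H_\lambda\big(\lambda z_j+F(\cdot,z_j)\big)\tag{2.3}$$
*has the following properties.*

*(a) If $F(t,z)=f(z,u(t))$ with $u\in\mathcal U$, then $\|z_k-x\|\le\delta$.*

*(b) If $F(t,z)=A(t)z+r(t)$ with $A$ admissible, then $\|z_k-S_Ar\|\le\delta\|r\|$.*

*Proof.* See Appendix A.1. ∎

### 2.3. Mapping from a linear time-varying system to modules of the DyNN

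For $T\in\{1,2,4,\dots\}$, the **grids of scale $T$** are
$$\mathcal G_T=\{0,T,2T,\dots\}\quad\text{and, if }T\ge2,\quad\mathcal G'_T=\{0,T/2,3T/2,\dots\}.$$
Given a grid, let $a(t)$ be its last point not exceeding $t$. Its **reset integrator** is
$$\mathcal Iw(t)=\int_{a(t)}^tw(s)\,ds.$$
A DyNN has no reset mechanism. We imitate one by placing a filter between two periodic multipliers, an arrangement familiar from $N$-path filters [6].

**Lemma 2.6 (Reset integrators).** *Let $\mu\ge1$ and $\ell\in\mathbb N$. There is a quadratic DyNN without input, of size $O(\ell+\mu)$ and period $2^\ell$, with the following property. For each grid of scale $T\le2^\ell$, four further neurons apply to any scalar signal a linear operator $\hat{\mathcal I}$ satisfying*
$$\|\hat{\mathcal I}-\mathcal I\|\le3Te^{-\mu T}.$$
*The same bound holds for the entrywise action on matrix signals. The weights and signals of the network without input are at most $e^{O(\mu2^\ell)}$.*

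*Proof.* See Appendix A.2. ∎

**Definition 2.7 (Frames).** Let $\|A\|\le1$. The **exact frame** of $A$ on a grid is the pair $X(t)=\Phi_A(t,a(t))$, $Y(t)=X(t)^{-1}$. An **$\eta$-frame** is a pair of signals with $\|\hat X-X\|\le\eta$ and $\|\hat Y-Y\|\le\eta$.

On a grid of scale $T$, we have
$$X=I+\mathcal I(AX),\qquad Y=I-\mathcal I(YA),\qquad\|X\|,\|Y\|\le e^T.\tag{2.4}$$
By variation of constants, the exact frames of two such signals $A,A'$ differ by at most
$$Te^T\|A-A'\|.\tag{2.5}$$

**Theorem 2.8 (Modules).** *There is an absolute constant $\mu$ such that, given the network of Lemma 2.6 and a signal $A$ with $\|A\|\le1$, each task below takes $O(n^3)$ neurons. The weights do not depend on $A$.*

- **Start.** *Compute an $e^{-30}$-frame on $\mathcal G_1$.*
- **Double.** *From a $2e^{-30T}$-frame on $\mathcal G_T$, compute $e^{-60T}$-frames on $\mathcal G_{2T}$ and $\mathcal G'_{2T}$.*
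- **Solve.** *For admissible $A$, use $e^{-30T}$-frames on $\mathcal G_T$ and $\mathcal G'_T$ to apply a linear operator $\hat S$ with*
$$\|\hat S-S_A\|\le(3M^2/\gamma)\,e^{-\gamma T/4}.\tag{2.6}$$

*Proof.* We first use exact reset integrators.

*Start.* Twenty Picard iterations of (2.4), beginning at $(I,I)$, leave an error of at most $\sum_{j>20}1/j!<e^{-31}$.

*Double.* Let $\mathcal I$ belong to the coarse grid. Put $b=b_T$ for $\mathcal G_{2T}$ and $b=1-b_T$ for $\mathcal G'_{2T}$, so that $b$ marks the second half of each full window. If $(X,Y)$ is the exact fine frame, then the exact coarse frame is
$$X+bX\,\mathcal I\big((1-b)AX\big),\qquad Y-b\,\mathcal I\big((1-b)YA\big)\,Y.\tag{2.7}$$
Indeed, on the second half of $[a,a+2T)$ the two integrals equal $\Phi_A(a+T,a)-I$ and $I-\Phi_A(a,a+T)$. On first halves, and on the initial window of $\mathcal G'_{2T}$, the corrections vanish. This is a causal form of recursive doubling [11].

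Inserting an $\eta$-frame with $\eta\le1$ into (2.7) gives an error of at most $(1+3Te^T)\eta$. For $\eta=2e^{-30T}$, this is at most $e^{-25T}$.

We restore accuracy with Newton steps for the fundamental matrix and its inverse, following [2, 20]. Now let $(X,Y)$ denote the exact coarse frame, let $(\hat X,\hat Y)$ be an $\eta$-frame with $\eta\le1$, and put $g=e^{2T}$. Define
$$W=I+\mathcal I(A\hat X)-\hat X,\qquad X^+=\hat X+W+\hat X\,\mathcal I(\hat YAW),\qquad Y^+=2\hat Y-\hat YX^+\hat Y.$$
With $E=X-\hat X$, equation (2.4) gives $W=E-\mathcal I(AE)$, so $\|W\|\le g\eta$. On each window, $V=E-W=\mathcal I(AE)$ starts at zero and solves $\dot V=AV+AW$. Hence $V=X\mathcal I(YAW)$, and
$$X-X^+=E\,\mathcal I(YAW)+\hat X\,\mathcal I\big((Y-\hat Y)AW\big),$$
$$Y-Y^+=(Y-\hat Y)X(Y-\hat Y)+\hat Y(X^+-X)\hat Y.$$
Since $\|\hat X\|,\|\hat Y\|\le2g$ and $\|\mathcal I\|\le g$, these errors are at most $3g^3\eta^2$ and $13g^5\eta^2$. Both are at most $e^{13T}\eta^2$. Two steps therefore reduce $e^{-25T}$ to $e^{-37T}$ and then to $e^{-61T}$.

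*Solve.* Let $z=S_Ar$. On either grid,
$$z(t)-X(t)\,\mathcal I(Yr)(t)=\Phi_A(t,a(t))\,z(a(t)).$$
Use $\mathcal G_T$ when $b_{T/2}(t)=1$ and $\mathcal G'_T$ otherwise. This selection is made by multiplying with $b_{T/2}$ and $1-b_{T/2}$. On the selected grid, either $t-a(t)\ge T/2$ or $a(t)=0$. The right-hand side is thus at most $(2M^2/\gamma)e^{-\gamma T/4}\|r\|$. Using the approximate frames adds at most $3Te^{-29T}\|r\|$.

*Inexact integrators.* Each module consists of an absolutely bounded number of matrix sums, products, and integrators. Take $T=1$ in Start and, by linearity, $\|r\|\le1$ in Solve. All inputs and integrators then have norm $e^{O(T)}$, and so do all intermediate signals. By Lemma 2.6, replacing each $\mathcal I$ by $\hat{\mathcal I}$ changes the outputs by at most $e^{O(T)}e^{-\mu T}$. For a large absolute $\mu$, this is at most $e^{-61T}$, which gives all three bounds. ∎

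### 2.4. Dynamic neural network algorithm

Given an approximation $\hat x$ of the state, Newton's method [1] sets $A=\partial_xf(\hat x,u)$ and replaces $\hat x$ by $S_A(f(\hat x,u)-A\hat x)$. Building each linear solver from scratch would cost on the order of $(\log\log(1/\varepsilon))^2$ neurons in total. We avoid this by passing one frame from each step to the next. Its scale $T$ is chosen so that the change in $A$ is too small to spoil it. Put
$$\delta_T=e^{-64T}/Q.$$

**Algorithm 2.1. Computing the architecture and parameters**

**Input:** a stable polynomial system and an accuracy $\varepsilon$.
**Output:** a quadratic DyNN. Each assignment of a signal appends neurons.

1. Let $T=T_0$ be the least power of two with $T_0\ge\log Q$. Let $q$ be the least integer with $2^q\ge520/\gamma$.
2. Compute $\hat x$ by Lemma 2.5(a) with $\delta=\delta_T$. If $\delta_T\le\varepsilon$, go to line 6.
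3. Add the network of Lemma 2.6 for the largest scale used below.
4. Set $A\leftarrow\partial_xf(\hat x,u)$. Use Start and Double to compute a frame $\mathcal F$ on $\mathcal G_T$.
5. While $\delta_T>\varepsilon$:
   - Beginning with $\mathcal F$, apply Double $q$ times to reach scale $2^qT$.
   - Replace $\mathcal F$ by the frame on $\mathcal G_{2T}$ from the first of these applications.
   - Set $\hat x\leftarrow\hat S\big(f(\hat x,u)-A\hat x\big)$, using Solve at scale $2^qT$.
   - Set $A\leftarrow\partial_xf(\hat x,u)$ and $T\leftarrow2T$.
6. Return the network with output $\hat y=C\hat x$.

**Theorem 2.9 (Mapping a nonlinear system to a DyNN).** *Let the system be stable and polynomial, and let $0<\varepsilon\le1/16$.*

*(a) Algorithm 2.1 returns a network with $E_0\le\varepsilon$ and size*
$$N\le N_0+O\Big(\big(n^3\log(2/\gamma)+n_f\big)\log\log(1/\varepsilon)\Big),$$
*where $N_0$ depends only on the system. It has a period of at most $17\gamma^{-1}\log(1/\varepsilon)$, and its weights and signals are bounded by $\varepsilon^{-c}$.*

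*(b) For every $P\ge1$, there is a quadratic DyNN of period at most $P$ with $E_0\le\varepsilon$ and*
$$N\le c\big(\log\log(1/\varepsilon)+P^{-1}\log(1/\varepsilon)\big).$$
*There is also a clock-free one with $N\le c\log(1/\varepsilon)$.*

*Proof.* (a) We claim that, whenever the condition in line 5 is tested,
$$\|\hat x-x\|\le\delta_T\quad\text{and}\quad\mathcal F\text{ is a }2e^{-30T}\text{-frame of }A\text{ on }\mathcal G_T\tag{2.8}$$
for every $u\in\mathcal U$. This holds after line 4. Suppose that it holds before a pass.

We have $\|A\|\le1$ and $\|A-J\|\le K\delta_T\le\gamma/(2M)$, so $A$ is admissible by Grönwall's inequality. Put $r=f(\hat x,u)-A\hat x$, so that $\|r\|\le2K$. Since $x=S_A(f(x,u)-Ax)$, Taylor's theorem gives
$$\|S_Ar-x\|=\big\|S_A\big(f(\hat x,u)+A(x-\hat x)-f(x,u)\big)\big\|\le(MK/\gamma)\,\delta_T^2.$$
The choices in line 1 ensure that $e^{-\gamma2^qT/4}\le e^{-130T}\le\delta_T^2$. By (2.6),
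$$\|\hat S-S_A\|\le(3M^2/\gamma)\,\delta_T^2,\qquad\|\hat Sr-x\|\le Q\delta_T^2=\delta_{2T}.\tag{2.9}$$

The old and new $A$ differ by at most $2K\delta_T\le e^{-64T}$. By (2.5), their exact frames on $\mathcal G_{2T}$ differ by at most $2Te^{2T}e^{-64T}\le e^{-60T}$. The new $\mathcal F$ is an $e^{-60T}$-frame of the old $A$, and hence a $2e^{-60T}$-frame of the new one. This proves (2.8) for $2T$, and so $E_0\le\varepsilon$.

A pass is executed only if $T<\log(1/\varepsilon)/64$. The number of passes, together with the doublings in line 4, is therefore $O(\log\log(1/\varepsilon))$. Each pass costs $O(qn^3+n_f)$ neurons. The largest scale satisfies $T_{\max}\le17\gamma^{-1}\log(1/\varepsilon)$, and line 3 costs $O(\log T_{\max})$ neurons. Let $N_0$ be the cost of line 2. This gives the size and the period.

By Lemma 2.6 and the proof of Theorem 2.8, all signals are at most $ce^{O(T_{\max})}$. Expanding the affine combinations gives weights of at most $c^Ne^{O(T_{\max})}$. Both quantities are bounded by $\varepsilon^{-c}$.

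(b) When the windows may grow no further, we freeze the solver and correct the defect. Let $\delta\le1$, let $A$ be admissible with $\|A-J\|\le K\delta$, and let $\|\hat S-S_A\|\le\delta'$. Suppose that $e=x-\hat x$ satisfies $\|e\|\le\delta$, and set
$$r=H_1\big(\hat x+f(\hat x,u)\big)-\hat x,\qquad\hat x^+=\hat x+r+\hat S(I+A)r.\tag{2.10}$$
Since $x=H_1(x+f(x,u))$, we have $\|r\|\le3\|e\|$ and
$$r=e-H_1(I+A)e+r',\qquad\|r'\|\le2K\delta\|e\|.$$
The identity $S_A-H_1=S_A(I+A)H_1$ shows that $I+S_A(I+A)$ is a left inverse of $I-H_1(I+A)$. Consequently,
$$x-\hat x^+=-\big(I+S_A(I+A)\big)r'+(S_A-\hat S)(I+A)r,$$
and
$$\|x-\hat x^+\|\le(Q\delta+6\delta')\|e\|.\tag{2.11}$$

For the clock-free network, take $\hat x$ from Lemma 2.5(a) with $\delta=1/(4Q)$. Then $A=\partial_xf(\hat x,u)$ is admissible as above. Take $\hat S$ from Lemma 2.5(b) with $\delta'=1/24$. Each step (2.10) costs at most $c$ neurons and halves the error. This also settles the case $P<2^qT_0$.

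For $P\ge2^qT_0$, run only those passes of Algorithm 2.1 that have $2^qT\le P$. If the accuracy has not been reached, keep the $A$ and $\hat S$ used in the last pass, for which $T>P/2^{q+1}$. By (2.9) and (2.11) with $\delta=\delta_T$, each step (2.10) multiplies the error by at most $2e^{-64T}\le e^{-63T}$. Thus $\lceil\log(1/\varepsilon)/(63T)\rceil$ further steps suffice, each with $O(n^3+n_f)$ neurons. ∎

**Corollary 2.10 (Tanh networks).** *The error and size bounds of Theorem 2.9(a) can be achieved using only neurons (2.1) with $\sigma=\tanh$, provided that $c_i=0$ is allowed. Here $f$ may be any finite composition of polynomials and $\tanh$.*

*Proof.* Run Algorithm 2.1 with accuracy $\varepsilon/2$. If $f$ contains $\tanh$, evaluate it with a neuron $\dot\xi+\xi=\tanh z$. Replace the final $\hat x$ by $\lambda H_\lambda\hat x$. This adds an error of at most $K/\lambda$, because $x-\lambda H_\lambda x=H_\lambda\dot x$. Fix $\lambda=4K/\varepsilon$.

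Next, replace each $b_T$ by $\frac12\big(1-\tanh(\kappa\sin(\pi t/T))\big)$, which takes one undamped and one damped neuron. As $\kappa\to\infty$, these signals stay bounded and converge to $b_T$ in the norm $\sup_t\int_t^{t+1}|\cdot|$. Every damped neuron preserves both properties, uniformly in $u$. The final filter turns this convergence into uniform convergence.

Finally, uniformly for bounded $z$,
$$z^2=\lim_{h\to0}\frac{\tanh(1+hz)+\tanh(1-hz)-2\tanh1}{h^2\tanh''(1)}.$$
Each quadratic neuron can therefore be replaced, to any accuracy, by three tanh neurons with the same left-hand side. ∎

### 2.5. Error analysis for dynamic neural networks

We now bound the error of every network from below. In this subsection the system is stable and has a moving pole. The weights are arbitrary.

**Lemma 2.11 (From uniform to incremental error).** *A quadratic DyNN of size $N$ with $E_0\le1$ satisfies $E_1=O\big(Q^3\,16^N\sqrt{E_0}\big)$.*

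*Proof.* See Appendix A.3. ∎

Fix an output coordinate $i$ and an input coordinate $j$. Perturb a constant input $v$, $|v|<1$, in the direction $w=e_j\mathbf 1_{[0,t_0)}$. By variation of constants and dominated convergence, the derivative of $y_i(t_0+\tau)$ in this direction tends, as $t_0\to\infty$, to
$$h_v(\tau)=\int_\tau^\infty e_i^TCe^{sA_v}B_ve_j\,ds,\qquad\tau\ge0.\tag{2.12}$$
This is an exponential polynomial with $\|h_v\|\le Q$. Its exponents are the poles of the entry $(i,j)$ of $G_v$. Let $Z_Ph(\tau)=h(\tau+P)$. The next lemma says that no short recurrence fits all the $h_v$.

**Lemma 2.12 (No common recurrence).** *One can choose $i$, $j$, and $c$ so that, for every $P\ge1$ and every monic polynomial $p$ of degree $D$, some $|v|<1$ satisfies*
$$\|p(Z_P)h_v\|\ge e^{-cP(D+1)}.$$

*Proof.* See Appendix A.4. ∎

**Theorem 2.13 (Lower bounds).**

*(a) Every DyNN of size $N$ and period $P\ge1$, with any $\mathcal C^1$ activation, has $E_1\ge e^{-cP(N+1)}$.*

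*(b) Every quadratic DyNN of size $N$ has $E_1\ge\exp\big(-2^{c(N+1)}\big)$.*

*Proof.* (a) Apply the constant input $v$. By induction along the list of neurons, each argument $z_l(t)$ in (2.1) approaches a $P$-periodic signal as $t\to\infty$.

Let $\zeta(t)\in\mathbb R^D$, $D\le2N$, be the derivative of the states of the damped neurons in the direction $w$. For $t\ge t_0$, it solves $\dot\zeta=\mathcal A(t)\zeta$, and the derivative of $\hat y_i$ is $\mathcal B(t)\zeta$. Since there are no loops, $\mathcal A$ is block triangular. Its diagonal blocks are the constant Hurwitz matrices of the individual neurons. The other entries of $\mathcal A$, and those of $\mathcal B$, are polynomials in the $\sigma'(z_l(t))$. They are bounded and asymptotically $P$-periodic.

The triangular structure shows that $\zeta(t_0)$ is bounded independently of $t_0$. Let $t_0\to\infty$ along multiples of $P$ for which $\zeta(t_0)$ converges. The derivative of $\hat y_i(t_0+\tau)$ then tends to
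$$\hat h_v(\tau)=\mathcal B_\infty(\tau)\Psi(\tau)\zeta_\infty,$$
where $\mathcal B_\infty$ is $P$-periodic and $\Psi$ is the fundamental matrix of the limiting periodic system, with $\Psi(0)=I$. By (2.12), $\|h_v-\hat h_v\|\le E_1$.

Let $p$ be the characteristic polynomial of $\Psi(P)$. Since $\Psi(\tau+P)=\Psi(\tau)\Psi(P)$, the Cayley–Hamilton theorem gives $p(Z_P)\hat h_v=0$. The polynomial $p$ is determined by the diagonal blocks. It is therefore independent of $v$, and its zeros lie in the unit disc. Hence
$$\|p(Z_P)h_v\|\le2^DE_1\quad\text{for all }v,$$
and Lemma 2.12 proves (a).

(b) Each quadratic neuron at most doubles the degree in the input. For fixed $w$ and $t$, the derivative of $\hat y_i(t)$ at the constant input $v$ is thus a polynomial in $v$ of degree at most $2^N$. Such polynomials form a space of dimension at most $D=(2^N+1)^d$.

Choose $v_0,\dots,v_D$ successively, obtaining $v_k$ from Lemma 2.12 with $P=1$ and
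$$p_k(z)=\prod_{l<k}\det\big(zI-e^{A_{v_l}}\big).$$
The operator $p_k(Z_1)$ annihilates $h_{v_l}$ for $l<k$ and has norm at most $2^{nk}$. So $h_{v_k}$ is at distance at least $\vartheta=e^{-c(D+1)}$ from the span of its predecessors. For $h=\sum_k\alpha_kh_{v_k}$, this gives
$$\vartheta|\alpha_k|\le\|h\|+Q\sum_{l>k}|\alpha_l|.$$
Downward induction on $k$ yields
$$Q\sum_k|\alpha_k|\le(1+Q/\vartheta)^{D+1}\|h\|.\tag{2.13}$$

There are $D+1$ points $v_k$, so we can choose $\alpha\ne0$ with $\sum_k\alpha_k\pi(v_k)=0$ for every polynomial $\pi$ of degree at most $2^N$. The corresponding combination of network derivatives vanishes at all times. Letting $t_0\to\infty$ gives $\|h\|\le E_1\sum_k|\alpha_k|$. By (2.13), $E_1\ge e^{-c(D+1)^2}$. ∎

**Theorem 2.14 (Optimal size).** *Consider a stable polynomial system with a moving pole. Let $N(\varepsilon,P)$ be the least size of a quadratic DyNN with $E_0\le\varepsilon$ and period at most $P$, where $P=\infty$ imposes no restriction. For all sufficiently small $\varepsilon$ and all $1\le P\le\infty$,*
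$$N(\varepsilon,P)\asymp\log\log\frac1\varepsilon+\frac1P\log\frac1\varepsilon.$$
*The least size of a clock-free quadratic DyNN with $E_0\le\varepsilon$ is of order $\log(1/\varepsilon)$. The implied constants and the threshold for $\varepsilon$ depend only on the system.*

*Proof.* The upper bounds are Theorem 2.9. For the lower bounds, Lemma 2.11 gives $E_1\le c\,16^N\sqrt\varepsilon$. A network of period at most $P<\infty$ also has a period in $[P,2P]$, and a clock-free network has period $1$. Theorem 2.13 therefore gives
$$\log(1/\varepsilon)\le cP(N+1),\qquad\log(1/\varepsilon)\le2^{c(N+1)}.$$
The second inequality needs no periodicity and forces $N\ge1$ for small $\varepsilon$. Together they prove the claim. ∎

**Remark 2.15.** Theorem 2.9(a) with accuracy $\varepsilon^3$, combined with Lemma 2.11, gives $E_1\le\varepsilon$ with at most $c\log\log(1/\varepsilon)$ neurons for small $\varepsilon$. By Theorem 2.13(a), no choice of $\mathcal C^1$ activation lets a clock-free network do this.

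## 3. Examples

The examples below are treated analytically. We leave the rescaling of time from Section 2.2 implicit.

### 3.1. Quadratic-bilinear and reaction-diffusion systems

Consider
$$\dot x=-4x+x^2+xu+u,\qquad y=x.$$
The interval $[-1/2,1/2]$ is invariant and $\partial_xf\le-2$ on it, so the system is stable. Since $B_v=1+x_v\ne0$, it has the moving pole $A_v=-\sqrt{(4-v)^2-4v}$. Theorem 2.14 applies. Thus the exact construction of [5] has no analogue in our network class even for this scalar quadratic-bilinear equation, while the error can be made doubly exponentially small in $N$.

Next, let $\Delta_h$ be a symmetric negative semidefinite discrete Laplacian, and consider
$$\dot x=\Delta_hx-x-x^3+u,\qquad y=x,$$
with the cube taken entrywise. The Jacobian is symmetric and at most $-I$, so the system is stable with $R=M=1$. Every eigenvalue of $A_v$ is a pole, and $\operatorname{tr}A_v=\operatorname{tr}\Delta_h-n-3|x_v|^2$ is not constant. Theorem 2.14 applies on each fixed spatial grid.

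### 3.2. The reason for clock neurons

Long memory is a known obstacle to approximation by recurrent networks [15]. To see how a clock affects it, take $0<\gamma\le1/2$ and the bilinear system
$$\dot z=(-\gamma+\mathrm iu_1)z+\gamma u_2,\qquad y=(\operatorname{Re}z,\operatorname{Im}z).$$
It is stable with $R=M=1$, and its memory length is $1/\gamma$.

**Theorem 3.1.** *Let $0<\varepsilon\le1/16$. For this system, some quadratic DyNN achieves $E_1\le\varepsilon$ with $O(\log(1/\gamma)+\log\log(1/\varepsilon))$ neurons. Every clock-free DyNN with a $\mathcal C^1$ activation and $E_1\le\varepsilon$ has*
$$N\ge\frac1{2\pi\gamma}\log\frac1{4\varepsilon}.$$

*Proof.* For the upper bound, rescale time by a factor of two. The state is $S_Ar$, where $A$ and $r$ are affine in $u$. Apply Start, then Double $\ell$ times, and then Solve. This takes $O(\ell)$ neurons. By (2.6) and Lemma 2.11,
$$E_1\le(2^\ell/\gamma)^{O(1)}e^{-\gamma2^\ell/16}.$$
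It suffices to take $2^\ell$ of the order of a large absolute multiple of $\gamma^{-1}\log(1/(\gamma\varepsilon))$.

For the lower bound, linearize at the constant input $(v,0)$ with $|v|<1$. The transfer function from $u_2$ to $z$ is $g(s)=\gamma/(s-\lambda)$, where $\lambda=-\gamma+\mathrm iv$. As in the proof of Theorem 2.13(a), the linearized network converges to a stable triangular system, now with constant coefficients. Its transfer function $\hat g$ from $u_2$ to $\hat y_1+\mathrm i\hat y_2$ is proper. Its poles, with multiplicity, lie among $\nu_1,\dots,\nu_D$, which do not depend on $v$, and $D\le2N$. Sinusoidal perturbations show that $|g-\hat g|\le2E_1$ on the imaginary axis.

Put $\beta(s)=\prod_l(s-\nu_l)/(s+\bar\nu_l)$. The function
$$\big(g(s)-\hat g(s)\big)\,\beta(s)\,\frac{s-\lambda}{s+\bar\lambda}$$
is bounded and analytic in the left half-plane and equals $-\beta(\lambda)/2$ at $\lambda$. The maximum principle gives $|\beta(\lambda)|\le4E_1$.

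On the other hand, the identity $\int_{\mathbb R}\log\frac{a^2+v^2}{b^2+v^2}\,dv=2\pi(|a|-|b|)$ gives
$$\int_{\mathbb R}-\log|\beta(-\gamma+\mathrm iv)|\,dv=2\pi\sum_l\min(\gamma,|\operatorname{Re}\nu_l|)\le4\pi\gamma N.$$
The integrand is nonnegative everywhere and at least $\log(1/(4\varepsilon))$ on $(-1,1)$. The bound follows. ∎

## 4. Conclusions and Discussion

We extended the gradient-free construction of DyNNs from linear systems to stable polynomial systems. For each such system with a moving pole, we found the optimal number of quadratic neurons as a function of accuracy and clock period. The smallest networks that simulate these time-invariant systems to high accuracy are themselves time-varying.

### 4.1. Potential extensions of the current work

Our results count neurons whose equations are solved exactly. The constants are large, internal signals may reach $\varepsilon^{-c}$, and we have not tested the networks numerically. It would be useful to know whether the same size is possible with uniformly bounded weights and signals.

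The constant $N_0$ can also be large, but it is moderate for contracting systems. Suppose that, for $|x|\le2R$, we have $|\partial_xf|\le1$ and the symmetric part of $\partial_xf$ is at most $-\gamma I$. Then (2.3) with $\lambda=1/\gamma$ contracts the error by $\sqrt{1-\gamma^2}$, so one can take $N_0=O(n_f\gamma^{-2}\log Q)$. The optimal dependence on $n$ and $\gamma$ remains open.

Our lower bounds on $E_0$, and the doubly logarithmic lower bound, use the quadratic activation. We have not proved them for tanh networks. Neurons whose damping depends on the input also fall outside Theorem 2.13, and it is open whether they can always replace a clock.

## Appendix A. Proofs of the technical lemmas

### A.1. Proof of Lemma 2.5

In case (b), assume by linearity that $\|r\|\le1$. Let $z^a$ solve $\dot z=F(t,z)$ with $z(a)=0$. In both cases there is a constant $\rho$, depending only on the system, with the following properties.

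- On a ball containing the $1$-neighborhood of all values $z^a(t)$, the map $F(t,\cdot)$ is $1$-Lipschitz and bounded by $\rho$.
- $|z^a(t)-z^0(t)|\le\rho e^{-\gamma(t-a)/2}$ for $t\ge a$.

In case (b), both follow from admissibility. In case (a), multiply the input by $\theta\in[0,1]$ on $[0,a)$. The values $\theta=0$ and $\theta=1$ give $z^a$ and $z^0$. By Definition 2.2, the $\theta$-derivative of the state at time $t\ge a$ is at most $(MK/\gamma)e^{-\gamma(t-a)}$.

Choose a positive integer $T$ with $\rho e^{-\gamma T/2}\le\delta/2$. For $0\le s\le T$, put $V(t,s)=z^{\max(t-s,0)}(t)$. Then $\|V(\cdot,T)-z^0\|\le\delta/2$. By Grönwall's inequality, $V$ is $\rho e^T$-Lipschitz in $s$. It also satisfies
$$V(t,s)=\int_0^{\min(t,s)}F\big(t-\tau,V(t-\tau,s-\tau)\big)\,d\tau.\tag{A.1}$$

Unrolling (2.3) gives $z_k=\sum_{j<k}\lambda^jH_\lambda^{j+1}F(\cdot,z_{k-1-j})$. The kernel of $\lambda^jH_\lambda^{j+1}$ is $e^{-\lambda\tau}(\lambda\tau)^j/j!$, which has integral $1/\lambda$. If $\Pi$ is a Poisson process of rate $\lambda$ and $\Theta_k$ is its $k$th arrival time, then
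$$z_k(t)=\mathbb E\int_0^{\min(t,\Theta_k)}F\big(t-\tau,z_{k-1-\Pi(\tau)}(t-\tau)\big)\,d\tau.\tag{A.2}$$

Let $\eta_k=\|z_k-V(\cdot,k/\lambda)\|$ for $k\le\lambda T$, and suppose that $\eta_j\le1$ for $j<k$. Replacing each $z_j$ in (A.2) by $V(\cdot,j/\lambda)$ costs at most $\lambda^{-1}\sum_{j<k}\eta_j$. Compare the result with (A.1) at $s=k/\lambda$, using the variance bounds
$$\mathbb E\Big|\Theta_k-\frac k\lambda\Big|\le\sqrt{T/\lambda},\qquad\mathbb E\Big|\frac{1+\Pi(\tau)}\lambda-\tau\Big|\le\frac1\lambda+\sqrt{T/\lambda}\quad(\tau\le T).$$
For $\lambda\ge1$, we obtain
$$\eta_k\le B\lambda^{-1/2}+\lambda^{-1}\sum_{j<k}\eta_j,$$
where $B$ depends only on $\rho$ and $T$. Take an integer $\lambda$ with $Be^T\lambda^{-1/2}\le\min(1,\delta/2)$. Induction gives $\eta_k\le B\lambda^{-1/2}(1+1/\lambda)^k\le\min(1,\delta/2)$. The choice $k=\lambda T$ proves the lemma. ∎

### A.2. Proof of Lemma 2.6

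Use the clocks $b_1,b_2,b_4,\dots,b_{2^{\ell-1}}$, and let $\tau_T(t)=t-T\lfloor t/T\rfloor$. With $s=1-2b_1$ and $\alpha=2/(1+e^{-\mu})$, we have
$$\mu H_\mu s=s\,(1-\alpha e^{-\mu\tau_1})-(1-\alpha)e^{-\mu t}.$$
Indeed, the right-hand side is continuous, vanishes at zero, and solves $\dot\xi+\mu\xi=\mu s$. Since $s^2=1$ and $e^{-\mu t}=1-\mu H_\mu1$, the signal $e^{-\mu\tau_1}$ is obtained exactly with $O(1)$ neurons.

Put $\chi=1-e^{-\mu\tau_1}$ and $\theta=\chi^{2^j}$. With $O(j)$ neurons we compute
$$\prod_{l<j}\big(1+\chi^{2^l}\big)=(1-\theta)e^{\mu\tau_1}.$$
Since $0\le\chi\le1-e^{-\mu}$, some $j=O(\ell+\mu)$ gives $0\le\theta\le e^{-\mu2^\ell}$.

The phase of $\mathcal G_{2T}$ is $\tau=\tau_T+Tb$ with $b=b_T$. Define the phase of $\mathcal G'_{2T}$ by the same formula with $b=1-b_T$. In both cases,
$$e^{\pm\mu\tau}=e^{\pm\mu\tau_T}\big(1+(e^{\pm\mu T}-1)b\big).$$
Thus $O(1)$ neurons per scale provide $e^{-\mu\tau}$ and $(1-\theta)e^{\mu\tau}$ for every grid. All weights and signals so far are at most $e^{O(\mu2^\ell)}$.

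For a grid of scale $T$ with phase $\tau$, four neurons compute
$$\hat{\mathcal I}w=(1-\theta)e^{\mu\tau}H_\mu(e^{-\mu\tau}w).$$
Without the factor $1-\theta$, the kernel equals $1$ on the elapsed part of the current window and $e^{-\mu kT}$ on the $k$th preceding window. The kernel of $\hat{\mathcal I}-\mathcal I$ therefore has $L^1$ norm at most
$$T\|\theta\|+T\sum_{k\ge1}e^{-\mu kT}\le3Te^{-\mu T}.$$
As the kernel is scalar, this bounds the operator on matrix signals as well. ∎

### A.3. Proof of Lemma 2.11

Fix $u,u'\in\mathcal U$ and a time $t$. Consider the inputs $u+\theta(u'-u)$ for $0\le\theta\le1$. The first and second variations of $x$ solve linear equations with matrix $J$. By Definition 2.2, they are bounded by $O(Q)$ and $O(Q^3)$, uniformly in $t$.

The network output at time $t$ is a polynomial in $\theta$ of degree at most $2^N$, bounded by $R+1$. Markov's inequality states that a polynomial of degree $D$ bounded by $1$ on $[0,1]$ has derivative at most $2D^2$ there. Applying it twice bounds the second $\theta$-derivative of the output by $4(R+1)16^N$.

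The error is thus bounded by $E_0$ and has second derivative $O(Q^316^N)$. Taylor's formula with step $\sqrt{E_0}$ bounds its derivative at $\theta=0$ by $O(Q^316^N\sqrt{E_0})$.

Any direction $w$ with $\|w\|\le1$ equals $(w-u)-(0-u)$, a difference of two directions already treated. The derivative is linear in the direction, so it satisfies the same bound, up to a factor of two, for all such $w$. Integration along segments in $\mathcal U$ completes the proof. ∎

### A.4. Proof of Lemma 2.12

Let $\lambda$ be a pole of an entry of $G_v$. Write the corresponding $h_v$ as $\sum_\nu\pi_\nu(\tau)e^{\nu\tau}$, and let $k=\deg\pi_\lambda$. On the finite-dimensional space spanned by the shifts of $h_v$, let $\varphi$ extract the coefficient of $\tau^ke^{\lambda\tau}$. This functional is bounded, $\varphi(h_v)\ne0$, and $\varphi\circ Z_P=e^{\lambda P}\varphi$. Hence there is a positive integer $m$, independent of $p$ and $P$, such that
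$$\|p(Z_P)h_v\|\ge|p(e^{\lambda P})|/m.\tag{A.3}$$

By the moving-pole assumption, either the real parts or the imaginary parts of the poles fill an interval. Call this coordinate $\omega(\lambda)$. There are only countably many choices of the entry and of $m$. For one of them, the poles satisfying (A.3) for some $v$ have $\omega$-values forming a set $\Omega$ of outer measure $a>0$. All poles satisfy $|\lambda|\le1$ and $\operatorname{Re}\lambda<0$.

Let $z=|z|e^{\mathrm i\phi}$ be a zero of $p$. If $\omega=\operatorname{Im}\lambda\in[-1,1]$, then
$$|e^{\lambda P}-z|\ge e^{-P}|\sin(P\omega-\phi)|.$$
If $\omega=\operatorname{Re}\lambda\in[-1,0]$, let $e^{P\omega_z}$ be the point of $[e^{-P},1]$ nearest to $|z|$. Then
$$|e^{\lambda P}-z|\ge|e^{P\omega}-e^{P\omega_z}|\ge e^{-P}|\omega-\omega_z|.$$
In either case, $|e^{\lambda P}-z|\ge e^{-P-\psi_z(\omega)}$, where $\psi_z\ge0$ has integral at most $4$ over the relevant interval, uniformly in $P\ge1$.

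The sum of the $\psi_z$ over the $D$ zeros therefore exceeds $8D/a$ on a set of measure at most $a/2$. This set cannot contain $\Omega$. Some pole satisfying (A.3) thus has $|p(e^{\lambda P})|\ge e^{-PD-8D/a}$, which proves the lemma. ∎
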